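# Entrywise Low-Rank Approximation with Varying Norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a matrix whose columns arrive one at a time, we show how to select $O(k\log\Delta)$ columns online so that the entrywise $\ell_p$ error is within a factor $O(k^{|1/2-1/p|})$ of the best rank-$k$ error. Here $\Delta$ is the ratio of the norm of the matrix to that error, and not knowing the error costs one more logarithm in the number of columns. The result covers every $1\le p\le\infty$. For $p>2$ we prove that no online algorithm of near-linear rank has a better exponent. Offline, we remove this factor for every $p>2$: a polynomial-time algorithm achieves ratio $1+\delta$ with rank $O(k\min(p,\log n)/\delta^2)$, where $n$ is the larger dimension. Both algorithms use norms generated from the data as they run.

## 1 Introduction

This paper studies low-rank approximation with the error measured entry by entry. The input is a matrix $A\in\mathbb R^{d\times T}$, and we write $|A|_p$ for the $\ell_p$ norm of its entries. An output $\hat A$ has *ratio* $\alpha$ if
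$$|A-\hat A|_p\le \alpha\cdot\mathrm{OPT},\qquad \mathrm{OPT}=\min_{\operatorname{rank}A^*\le k}|A-A^*|_p .$$
The singular value decomposition (SVD) solves the case $p=2$. Larger values of $p$ ask for more uniform accuracy, and $p=\infty$ corresponds to approximate rank (Alon et al., 2013). For $p\ne2$, known constant-ratio algorithms of rank exactly $k$ take time exponential in $k$ (Ban et al., 2019). It is therefore standard to let $\hat A$ have somewhat larger rank, ideally near-linear in $k$.

A long line of work builds $\hat A$ from a few columns of $A$ (Song et al., 2017; Chierichetti et al., 2017; Dan et al., 2019). With $\tilde O(k)$ columns it reaches
$$\alpha=\tilde O\left(k^{|1/2-1/p|}\right), \tag{1}$$
by Mahankali and Woodruff (2021) for $p<2$ and by Woodruff and Yasuda (2023) for $p>2$. For finite $p>2$, one can go on to ratio $1+\delta$ by applying the additive-error method of Bhaskara et al. (2021) to the residual (see Woodruff and Yasuda, 2023). This multiplies the rank by a power of (1).

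Less is known when columns arrive online and choices are irrevocable. The case $p=2$ is well studied (Boutsidis et al., 2015; Bhaskara et al., 2019). For $p<2$, sketching reduces the problem to one with Euclidean distances, where online coresets apply (Woodruff and Yasuda, 2023, 2025). For $p>2$, we know of no earlier online algorithm whose ratio is independent of the matrix size. This leaves the following question: *for $p>2$, what ratio is possible at near-linear rank, online and in polynomial time?* We determine the exponent of $k$ in both cases.

Our starting point comes from online learning. Cutkosky (2020) measures each vector in an increasing sequence of norms, formed by adding the outer products of earlier vectors to a possibly non-Euclidean base norm. We use such norms to decide which columns to keep. Given a target $\epsilon\ge\mathrm{OPT}$ and a bound $\Delta\ge|A|_p/\epsilon$, our online algorithm satisfies
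$$\mathbb E[\text{columns kept}]\le 3k\log_2(2+2\Delta),\qquad \mathbb E|A-\hat A|_p\le 21\,k^{|1/2-1/p|}\,\epsilon \tag{2}$$
for every $1\le p\le\infty$. Neither bound involves $d$ or $T$, and each column is reconstructed as soon as it arrives. The same algorithm handles an arbitrary norm on the columns with ratio $O(\sqrt k)$.

Next, we show that for $p\ge2$ the exponent in (2) is optimal among all online algorithms, including those that use directions other than columns of $A$. For $p<2$, it is already known to be optimal for column selection (Song et al., 2017; Mahankali and Woodruff, 2021).

Finally, we show that offline algorithms can avoid (1) altogether. For every $2<p\le\infty$, with $n=\max(d,T)$, we obtain in polynomial time
$$\operatorname{rank}\hat A=O\left(\frac{k\min(p,\log n)}{\delta^2}\right),\qquad \mathbb E|A-\hat A|_p\le(1+\delta)\,\mathrm{OPT}. \tag{3}$$
For fixed finite $p$, rank $1.01k+1$ already gives a constant ratio. To our knowledge, no polynomial-time algorithm with constant ratio and near-linear rank was known for any $p>2$.

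Section 2 fixes notation and collects background. Section 3 presents the selection technique and proves (2), Section 4 gives the online lower bound, and Section 5 proves (3).

## 2 Preliminaries

### 2.1 Notation and Setup

Single bars $|\cdot|_p$ denote entrywise norms of vectors and matrices, so $|\cdot|_2$ is the Euclidean or Frobenius norm. Double bars denote a general norm $\|\cdot\|$ on $\mathbb R^d$, with dual $\|\cdot\|_\star$. The trace norm is $\|\cdot\|_{\rm tr}$. We assume $1\le k\le\min(d,T)$ and $n\ge2$.

The columns of $A$ are $g_1,\dots,g_T$. In Section 3 we measure error, and define OPT, by
$$\|A\|_{\star,p}=\Big(\sum_{t=1}^T\|g_t\|_\star^p\Big)^{1/p},$$
with a maximum when $p=\infty$. Taking $\|\cdot\|_\star=|\cdot|_p$ gives $|A|_p$.

An *online* algorithm outputs the $t$th column $\hat g_t$ of $\hat A$ after seeing only $g_1,\dots,g_t$. The matrix $A$ is fixed before the algorithm makes its random choices. We work in real arithmetic, and treat SVDs, ridge-regularized $\ell_p$ regressions and Euclidean projections onto an $\ell_p$ ball as polynomial-time primitives.

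### 2.2 Increasing Norms

For his first full-matrix regret bound, Cutkosky (2020) uses the norms $\|x\|_t^2=\|x\|^2+x^\top(I+G_t)x$, where $G_t=\sum_{i\le t}g_ig_i^\top$. The log-determinant lemma of Hazan et al. (2007) then controls $\sum_t\|g_t\|_{t-1,\star}^2$ in terms of the exact rank of $G_T$. We drop the identity term and use
$$\|x\|_t^2=\rho^2\|x\|^2+|B_t^\top x|_2^2, \tag{4}$$
where $\rho>0$ and $B_t$ holds rescaled copies of the columns kept so far.

The map $x\mapsto(\rho x,B_t^\top x)$ embeds this norm isometrically in an $\ell_2$-direct sum. The Hahn–Banach theorem therefore gives
$$\|g\|_{t,\star}^2=\min_c\left\{|c|_2^2+\rho^{-2}\|g-B_tc\|_\star^2\right\}. \tag{5}$$
Thus a column with small dual norm can be reconstructed accurately from $B_t$.

### 2.3 Nearly Euclidean Subspaces

Call $\|\cdot\|$ *$(k,\lambda)$-Euclidean* if every subspace of dimension at most $k$ has a basis matrix $\Psi$ with $|c|_2\le\|\Psi c\|\le\lambda|c|_2$ for all $c$.

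**Theorem 1** (Adapted from John, 1948, and Lewis, 1978). *Every norm is $(k,\sqrt k)$-Euclidean. For $1\le p\le\infty$, both $|\cdot|_p$ and its dual are $(k,k^{|1/2-1/p|})$-Euclidean.*

### 2.4 Random Projections

A factorization with short rows can be compressed by a random projection, as in Lee and Shraibman (2009). We use the following standard estimate, proved in the Appendix for completeness.

**Lemma 2.** *Let $2\le p\le\infty$, and let $X,Y$ have rows $X_i,Y_t$ with*
$$\Big(\sum_i|X_i|_2^p\Big)^{1/p}\Big(\sum_t|Y_t|_2^p\Big)^{1/p}\le\Gamma .$$
*Let $XY^\top$ have $N$ entries and put $q=\min(p,2+\ln N)$. If $\Omega$ is a standard Gaussian matrix with $r$ columns, then for an absolute constant $C\ge1$,*
$$\mathbb E\left|XY^\top-\tfrac1rX\Omega\Omega^\top Y^\top\right|_p\le C\,\Gamma\left(\sqrt{q/r}+q/r\right).$$

## 3 Selecting Columns with Varying Norms

We prove (2) in three stages. First we bound how often a vector near a $k$-dimensional subspace can have large dual norm. Then we turn that bound into a sampling rule. Last, we remove the need for a target error.

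The first stage replaces the log-determinant lemma. Our vectors may have full rank, and they are close to a low-dimensional subspace only in the base norm.

**Lemma 3.** *Let $\|\cdot\|$ be $(k,\lambda)$-Euclidean and let $U$ be a subspace of dimension at most $k$. Given $b_1,\dots,b_m$, define $\|x\|_j^2=\|x\|^2+\sum_{i\le j}\langle b_i,x\rangle^2$. Suppose that for every $j$,*
$$\|b_j\|_{j-1,\star}\ge7,\qquad \min_{v\in U}\|b_j-v\|_\star\le\frac1\lambda,\qquad \|b_j\|_\star\le\frac\Delta\lambda .$$
*Then $m\le k\log_2(2+2\Delta)$.*

Comparing $\|\cdot\|$ with a single Euclidean norm on $\mathbb R^d$ could cost a power of $d$. Instead, the proof takes the vectors $k$ at a time. For each batch it chooses a Euclidean norm only on the span of the $k$ test vectors that witness the first inequality. Each batch then forces an ellipsoid inside $U$ to grow in volume by a factor $2^k$.

### 3.1 A Known Target Error

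Algorithm 1 samples each column according to its current dual norm. With a Euclidean base norm, the squared dual norm is an online ridge leverage score. Sampling by such scores is due to Cohen et al. (2016), and Esfandiari et al. (2024) threshold them for nearly low-rank data. Charging the reconstruction error to the sampled columns follows Bhaskara et al. (2019). Lemma 3 is what makes these ideas work for other norms.

> **Algorithm 1: Online Selection with Varying Norms**
>
> **Input:** $k$, $p$, $\lambda$, $\epsilon>0$, $\Delta\ge1$.
>
> Set $m_0=k\log_2(2+2\Delta)$ and $\rho=\lambda\epsilon\,m_0^{-1/p}$. Start with $B_0$ empty and use the norms (4).
>
> For $t=1,\dots,T$:
> 1. Receive $g_t$ and set $\tau_t=\min(1,\|g_t\|_{t-1,\star}/7)$.
> 2. With probability $\tau_t^p$, keep the column: append $g_t/\tau_t$ to $B_{t-1}$ to form $B_t$, and output $\hat g_t=g_t$. When $p=\infty$, keep it exactly when $\tau_t=1$.
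> 3. Otherwise set $B_t=B_{t-1}$ and output $\hat g_t=B_{t-1}c$, where $c$ attains the minimum in (5) for $g_t$.

**Theorem 4.** *Let $\|\cdot\|$ be $(k,\lambda)$-Euclidean and let $1\le p\le\infty$. Suppose $\mathrm{OPT}\le\epsilon$ and $\|A\|_{\star,p}\le\Delta\epsilon$. Then Algorithm 1 keeps at most $3m_0$ columns in expectation, and*
$$\mathbb E\|A-\hat A\|_{\star,p}\le21\lambda\epsilon .$$
*For $p=\infty$ it is deterministic, keeps at most $m_0$ columns, and has error at most $7\lambda\epsilon$.*

*Proof.* Let $U$ be the column space of an optimal $A^*$, and let $e_t$ be the columns of $A-A^*$. Call a kept column *good* if
$$\|e_t\|_\star/\tau_t\le\rho/\lambda\qquad\text{and}\qquad\|g_t\|_\star/\tau_t\le\Delta\rho/\lambda,$$
and *bad* otherwise. Every kept column has $\|g_t/\tau_t\|_{t-1,\star}\ge7$, and deleting bad columns from $B_{t-1}$ can only increase this dual norm. So the vectors $g_t/(\rho\tau_t)$ of the good columns satisfy Lemma 3. There are at most $m_0$ of them.

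A column that is not kept has $\tau_t<1$. By (5), its error is at most $\rho\|g_t\|_{t-1,\star}=7\rho\tau_t$. For $p=\infty$ we have $\rho=\lambda\epsilon$ and every kept column has $\tau_t=1$. All kept columns are then good, which finishes this case.

Now let $p<\infty$. If column $t$ would be bad, then
$$\tau_t^p\le(\lambda/\rho)^p\left(\|e_t\|_\star^p+\Delta^{-p}\|g_t\|_\star^p\right).$$
Summing over $t$, the expected number of bad columns is at most $2(\lambda\epsilon/\rho)^p=2m_0$. The expected number of kept columns, which equals $\mathbb E\sum_t\tau_t^p$, is therefore at most $3m_0$. Hence
$$\mathbb E\|A-\hat A\|_{\star,p}^p\le(7\rho)^p\,\mathbb E\sum_t\tau_t^p\le3(7\lambda\epsilon)^p, \tag{6}$$
and Jensen's inequality completes the proof. ∎

Together with Theorem 1, this proves (2). It also gives ratio $O(\sqrt k)$ for every norm on the columns.

### 3.2 An Unknown Target Error

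If only a crude lower bound $\epsilon_0$ on OPT is available, we start Algorithm 1 with $\epsilon=\epsilon_0$. Whenever the current run has kept $\lceil30m_0\rceil$ columns, we double $\epsilon$ and start a new run on the remaining columns.

**Theorem 5.** *Suppose $0<\epsilon_0\le\mathrm{OPT}$ and $\|A\|_{\star,p}\le\Delta\epsilon_0$. With probability at least $0.8$, this procedure keeps $O(k\log^2(2+\Delta))$ columns in total and has error $O(\lambda)\cdot\mathrm{OPT}$.*

## 4 An Online Lower Bound

An online algorithm need not restrict itself to columns of $A$. It could try to choose directions that anticipate later columns. For $p\ge2$ this does not improve the exponent. The identity matrix has a good low-rank approximation, and we hide that approximation behind random signs.

**Theorem 6.** *Let $2\le p\le\infty$ and $m\ge k\ge q$, where $q=\min(p,2+\ln(4m^2))$. There are a number $\epsilon>0$ and a distribution over matrices with $\mathrm{OPT}\le\epsilon$ and $|A|_p\le\sqrt k\,\epsilon$ such that the following holds. For every randomized online algorithm, even one that is told $\epsilon$, with probability at least $0.9$ either $\operatorname{rank}\hat A>m$ or*
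$$|A-\hat A|_p\ge\frac{1}{8C}\sqrt{\frac kq}\;m^{-1/p}\,\epsilon .$$

*Proof.* Let $T=2m$ and $h=30m^2$, and split $d=Th$ coordinates into $T$ blocks of size $h$. Column $g_t$ equals an independent uniform sign vector $s_t$ on block $t$, and is zero elsewhere.

The matrix $A$ is $I_T$ with each row repeated $h$ times and multiplied by signs. Apply Lemma 2 with $X=Y=I_T$ and $r=k$, and perform the same row operations on the resulting approximation. This gives
$$\mathrm{OPT}\le\epsilon:=2C\,h^{1/p}T^{2/p}\sqrt{q/k}.$$
Also $|A|_p=(hT)^{1/p}\le\sqrt k\,\epsilon$.

Let $P_t$ be the orthogonal projection onto the span of the restrictions of $\hat g_1,\dots,\hat g_{t-1}$ to block $t$. It is independent of $s_t$, so $\mathbb E[|P_ts_t|_2^2\mid P_t]=\operatorname{rank}P_t$. By Markov's inequality and a union bound, the probability that some $t$ has both $\operatorname{rank}P_t\le m$ and $|P_ts_t|_2^2>3h/4$ is at most $4mT/(3h)<0.1$.

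Suppose this does not happen and $\operatorname{rank}\hat A\le m$. Then in at least $m$ rounds, $\hat g_t$ lies in the span of the earlier outputs. In each such round the error on block $t$ is at least $\sqrt h/2$ in $\ell_2$, and so at least $h^{1/p}/2$ in $\ell_p$. Thus $|A-\hat A|_p\ge(mh)^{1/p}/2$. Comparing with $\epsilon$ proves the claim. ∎

For $m=k\,\mathrm{polylog}(k)$ the bound is $k^{1/2-1/p}/\mathrm{polylog}(k)$. On the same matrices, Algorithm 1 with $\Delta=\sqrt k$ keeps $O(k\log k)$ columns and has error $O(k^{1/2-1/p})\,\epsilon$.

## 5 Offline Approximation with Linear Rank

We now prove (3). Fix $2<p\le\infty$ and put $a=1/2-1/p$. The plan is to split $A$ into three parts: noise $E$ with $|E|_p\le\epsilon$, a matrix of rank $O(k)$, and a product $XY^\top$ that satisfies Lemma 2 with $\Gamma=O(\sqrt k\,\epsilon)$. The difficulty is that $\Gamma$ must scale with $\epsilon$, however large $A$ is.

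For probability vectors $\mu$ on the rows and $\nu$ on the columns, let $W(B)$ be the matrix with entries $(\mu_i\nu_t)^aB_{it}$. This weighting cannot increase rank, and Hölder's inequality gives
$$|W(B)|_2\le|B|_p . \tag{7}$$

### 5.1 Balancing the Norms

Write $M=W(B)=\sum_l\sigma_lu_lv_l^\top$ for the SVD. Define row scores, column scores and an effective rank by
$$\ell_i=\sum_l\frac{\sigma_l}{1+\sigma_l}u_{l,i}^2,\qquad \ell'_t=\sum_l\frac{\sigma_l}{1+\sigma_l}v_{l,t}^2,\qquad \kappa(M)=\sum_l\frac{\sigma_l}{1+\sigma_l}.$$
With $G=M^\top M$, the score $\ell_i$ is the squared dual norm of row $i$ of $M$ with respect to $x^\top(G+G^{1/2})x$. This is the sum of the two quadratic forms behind the full-matrix bounds of Cutkosky (2020). The term $G$ lets $\kappa$ count the large singular values, while $G^{1/2}$ lets it measure the trace norm of the small ones.

Algorithm 2 adds weight wherever a score is too large, as in the computation of Lewis weights (Lewis, 1978; Cohen and Peng, 2015). Apart from a common rescaling, the weights only increase.

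> **Algorithm 2: Balancing**
>
> **Input:** a matrix $B$ and a number $K\ge1$. Start with $\mu$ and $\nu$ uniform.
>
> While $\kappa(W(B))\le K$ and some row has $\ell_i>5K\mu_i$ or some column has $\ell'_t>5K\nu_t$, choose one such row or column.
> - For row $i$, replace every $\mu_j$ simultaneously by $\dfrac{\mu_j+\mu_i\mathbf 1[j=i]+\mu_i/d}{1+2\mu_i}$.
> - For column $t$, update $\nu$ in the same way, with $T$ in place of $d$.
>
> Return $\mu,\nu$.

**Lemma 7.** *Algorithm 2 keeps $\mu$ and $\nu$ strictly positive probability vectors, and stops after at most $4n^2a^{-1}\ln(1+|B|_p)$ updates.*

### 5.2 Learning the Noise

Suppose we run Algorithm 2 on a suitable multiple of $A-E$. If it stops with small effective rank, the SVD gives the split we want. Otherwise its weights define a convex loss on which $E$ does noticeably worse than the true noise $A-A^*$. An online learner that proposes $E$ can suffer this only a bounded number of times. This is the round-or-cut pattern of Carr et al. (2000), with online gradient descent processing the cuts.

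> **Algorithm 3: Offline Approximation**
>
> **Input:** $A$, $k$, $\epsilon>0$, $\eta\in(0,1]$, an integer $r\ge1$.
>
> Set $K=(1+\eta)k$, $\theta=3\epsilon/(\eta\sqrt k)$ and $E_1=0$.
>
> For $j=1,\dots,n^3$:
> 1. Run Algorithm 2 on $(A-E_j)/\theta$. Let $W_j$ use the returned weights $\mu,\nu$, and write $M=W_j(A-E_j)/\theta=\sum_l\sigma_lu_lv_l^\top$.
> 2. If $\kappa(M)\le K$, give $X$ and $Y$ one column for each $l$ with $\sigma_l\le1/\eta$:
> $$X_{il}=\sqrt{\theta\sigma_l}\,\mu_i^{-a}u_{l,i},\qquad Y_{tl}=\sqrt{\theta\sigma_l}\,\nu_t^{-a}v_{l,t}.$$
> Draw a Gaussian $\Omega$ with $r$ columns, and return $\hat A=(A-E_j-XY^\top)+\frac1rX\Omega\Omega^\top Y^\top$.
> 3. Otherwise let $\Pi_j$ project onto the orthogonal complement of the top $k$ left singular vectors of $W_j(A)$, and define $f_j(E)=\|\Pi_jW_j(A-E)\|_{\rm tr}$.
> 4. Take a subgradient step on $f_j$ from $E_j$ with step size $\epsilon/n$. Let $E_{j+1}$ be the Euclidean projection of the result onto $\{E:|E|_p\le\epsilon\}$.

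**Theorem 8.** *Let $q=\min(p,2+\ln(dT))$. If $\epsilon\ge\mathrm{OPT}$, then Algorithm 3 returns a matrix. Whenever it returns, for any $\epsilon$, we have $\operatorname{rank}\hat A\le(1+\eta)^2k+r$ and*
$$\mathbb E|A-\hat A|_p\le\epsilon\left[1+\frac{60C\sqrt k}{\eta^2}\left(\sqrt{\frac qr}+\frac qr\right)\right].$$

*Proof.* Suppose first that the algorithm returns in round $j$. The matrix $A-E_j-XY^\top$ is a row and column rescaling of the part of $M$ with $\sigma_l>1/\eta$. Each such singular value contributes more than $1/(1+\eta)$ to $\kappa(M)$. So there are at most $(1+\eta)K$ of them, which gives the rank bound.

Since Algorithm 2 stopped with $\kappa(M)\le K$, every row has $\ell_i\le5K\mu_i$. For $\sigma_l\le1/\eta$ we have $\sigma_l\le(1+1/\eta)\,\sigma_l/(1+\sigma_l)$. Using $1-2a=2/p$,
$$|X_i|_2^2\le\theta(1+1/\eta)\,\mu_i^{-2a}\ell_i\le\Gamma\mu_i^{2/p},\qquad \Gamma:=5\theta(1+1/\eta)K\le60\eta^{-2}\sqrt k\,\epsilon .$$
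In the same way $|Y_t|_2^2\le\Gamma\nu_t^{2/p}$. The weights sum to one, so Lemma 2 applies with this $\Gamma$. The error bound follows from
$$A-\hat A=E_j+\left(XY^\top-\tfrac1rX\Omega\Omega^\top Y^\top\right).$$

Now let $\epsilon\ge\mathrm{OPT}$ and let $E^*=A-A^*$ be the optimal residual. Consider a round that reaches step 3. The matrix $M-\Pi_jM$ has rank at most $k$, so $\sigma_{k+l}(M)\le\sigma_l(\Pi_jM)$ for all $l$. Therefore
$$(1+\eta)k<\kappa(M)\le k+\|\Pi_jM\|_{\rm tr}=k+f_j(E_j)/\theta ,$$
which says that $f_j(E_j)>3\sqrt k\,\epsilon$.

On the other hand, $W_j(A^*)$ has rank at most $k$. The Eckart–Young theorem and (7) give $|\Pi_jW_j(A)|_2\le|W_j(E^*)|_2\le\epsilon$. Hence
$$f_j(E^*)\le\sqrt k\,|\Pi_jW_j(A^*)|_2\le\sqrt k\left(|\Pi_jW_j(A)|_2+|W_j(E^*)|_2\right)\le2\sqrt k\,\epsilon .$$
Every such round thus adds more than $\epsilon$ to the regret against $E^*$.

Each $f_j$ is convex and $L$-Lipschitz in the Frobenius norm with $L=\sqrt n$, and $|E_1-E^*|_2\le D:=n\epsilon$. Over $J$ rounds, online gradient descent with step size $D/(L\sqrt J)$ has regret at most $DL\sqrt J$, even for adaptively chosen losses (Zinkevich, 2003). For $J=n^3$ the step size is $\epsilon/n$ and the regret is at most $J\epsilon$. So not all $J$ rounds can reach step 3. ∎

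**Corollary 9.** *Fix $2<p\le\infty$ and let $\delta\in(0,1]$. If $\mathrm{OPT}>0$, each of the following can be computed without knowing OPT, in time polynomial in $n$, $1/\delta$ and $\log(|A|_p/\mathrm{OPT})$:*

1. *a matrix of rank $O(qk/\delta^2)$ with expected error at most $(1+\delta)\,\mathrm{OPT}$;*
2. *a matrix of rank at most $(1+\delta)k+1$ with expected error $O(q\,\delta^{-5/2})\cdot\mathrm{OPT}$.*

*Proof.* The SVD gives the best rank-$k$ Frobenius error $F$, and $F/n\le\mathrm{OPT}\le F$. Run Algorithm 3 for $\epsilon$ on a geometric grid of ratio $1+\delta/3$ covering this interval. Whether it returns is deterministic, so we may take the smallest $\epsilon$ for which it does. This $\epsilon$ is at most $(1+\delta/3)\,\mathrm{OPT}$.

For the first claim, take $\eta=1$ and let $r$ be a large constant times $qk/\delta^2$, so that the bracket in Theorem 8 is at most $1+\delta/3$. For the second, take $\eta=\delta/4$ and $r=\lceil\eta k\rceil$. Lemma 7 bounds the running time. ∎

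If $\mathrm{OPT}=0$, the SVD detects this and we return $A$. For $p=\infty$, the corollary is an approximation algorithm for approximate rank: if $A$ is entrywise within $\epsilon$ of rank $k$, it finds a matrix of rank $O(k\log n)$ with expected error at most $2\epsilon$. Factoring the whole approximation and projecting, in the manner of Lee and Shraibman (2009), gives a rank bound that is larger by a factor of order $(|A|_\infty/\epsilon)^2$.

## 6 Conclusion

For entrywise $\ell_p$ approximation with $p>2$ and near-linear rank, the best online ratio is $k^{1/2-1/p}$ up to logarithmic factors, while polynomial-time offline algorithms reach $1+\delta$. The online algorithm samples columns by their dual norms in an increasing sequence of norms, and it applies to any base norm. The offline algorithm adjusts a full-matrix norm until it either yields a factorization or supplies a loss to an online learner.

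Several questions remain. Theorems 4 and 6 differ by logarithmic factors, and we have not determined the best online ratio when the rank is polynomially larger than $k$. For $p<2$, our exponent is known to be optimal only for column selection, so an online algorithm using other directions might do better. Finally, we do not know whether the factor $\log n$ in (3) is needed when $p=\infty$.

## A Appendix Organization

Sections B, C, D and E contain the proofs of Lemma 2, Lemma 3, Theorem 5 and Lemma 7, in that order.

## B Proof of Lemma 2

Write entry $(i,t)$ of the error matrix as $|X_i|_2|Y_t|_2\,\zeta_{it}$, with $\zeta_{it}=0$ if either row vanishes. For unit vectors $x,y$ we have
$$\langle x,\omega\rangle\langle y,\omega\rangle=\tfrac14\langle x+y,\omega\rangle^2-\tfrac14\langle x-y,\omega\rangle^2,\qquad \tfrac14|x+y|_2^2+\tfrac14|x-y|_2^2=1 .$$
So $\zeta_{it}$ is a combination of two variables distributed as $\chi_r^2/r-1$, with coefficients whose absolute values sum to at most one.

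Laurent and Massart (2000) show that $|\chi^2_r/r-1|\ge2\sqrt{z/r}+2z/r$ with probability at most $2e^{-z}$. Integrating this tail gives, for an absolute constant $C_0$,
$$(\mathbb E|\zeta_{it}|^q)^{1/q}\le\beta:=C_0\left(\sqrt{q/r}+q/r\right).$$
If $q=p$, the expected $p$th power of the error is at most $(\Gamma\beta)^p$. If $q<p$, the error is at most $\Gamma\max_{i,t}|\zeta_{it}|$, whose expectation is at most $\Gamma N^{1/q}\beta\le e\Gamma\beta$. ∎

## C Proof of Lemma 3

Enlarge $U$ so that it has dimension $k$. Write $b_j=v_j+e_j$ with $v_j\in U$ and $\|e_j\|_\star\le1/\lambda$, so that $\|v_j\|_\star\le(1+\Delta)/\lambda$. Split the sequence into $\lfloor m/k\rfloor$ consecutive batches of size $k$, ignoring any remainder. Let $V_s$ be the matrix whose columns are the $v_j$ of batch $s$.

**The potential.** Let $\mathcal Z$ be the convex hull of $\{kzz^\top:z\in U,\ \|z\|_\star\le1/\lambda\}$. We view its elements as operators on $U$, and take their determinants and inverses there. Let $Q_0$ maximize the determinant over $\mathcal Z$, so that $Q_0$ is positive definite, and set
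$$Q_s=\tfrac12\left(Q_{s-1}+V_sV_s^\top\right).$$
Every $Q_s$ lies in $(1+\Delta)^2\mathcal Z$, so $\det Q_s\le(1+\Delta)^{2k}\det Q_0$. We will show that
$$\det Q_s\ge4^k\det Q_{s-1}. \tag{8}$$
This gives $\lfloor m/k\rfloor\le\log_2(1+\Delta)$, which implies the lemma.

Fix a batch $s$ and put $Q=Q_{s-1}$ and $V=V_s$. Let $B=V+E$ be the matrix of the $b_j$ in this batch. Let $G$ be the sum of $b_ib_i^\top$ over all earlier batches.

**A Euclidean norm for the batch.** For each $j$ in the batch, choose $x_j\ne0$ with $\langle b_j,x_j\rangle\ge7\|x_j\|_{j-1}$. These vectors span a space of dimension at most $k$. Let $\Psi$ be a basis matrix for it with $|c|_2\le\|\Psi c\|\le\lambda|c|_2$. The upper inequality gives
$$|\Psi^\top e|_2\le1\qquad\text{whenever }\|e\|_\star\le1/\lambda . \tag{9}$$

Put $z_i=\Psi^\top b_i$ and $N_j=I+\sum_{i\le j}z_iz_i^\top$, and write $x_j=\Psi c_j$. The lower inequality gives $\|x_j\|_{j-1}^2\ge c_j^\top N_{j-1}c_j$. Since $\langle z_j,c_j\rangle=\langle b_j,x_j\rangle$, Cauchy–Schwarz yields $z_j^\top N_{j-1}^{-1}z_j\ge49$. Thus $\det N_j\ge50\det N_{j-1}$ for each $j$ in the batch. With $N=I+\Psi^\top G\Psi$, we obtain
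$$\det\left(I+B^\top\Psi N^{-1}\Psi^\top B\right)\ge50^k . \tag{10}$$

**Expressing the batch through $Q$.** By construction, $Q=\sum_iw_iy_iy_i^\top$ with $w_i\ge0$ and $\sum_iw_i=k$. Each $y_i$ is of one of two kinds:

- an earlier vector $v_j=b_j-e_j$, which occurs once and has weight at most one;
- a vector coming from $Q_0$, which has $\|y_i\|_\star\le1/\lambda$.

Let $Y$ have columns $\sqrt{w_i}\,y_i$. Then $Y=Y'+Y''$, where $Y'Y'^\top\preceq G$ and the $i$th column of $Y''$ has dual norm at most $\sqrt{w_i}/\lambda$. Using (9) and $N\succeq I$,
$$|N^{-1/2}\Psi^\top Y'|_2^2\le\operatorname{tr}(N^{-1}\Psi^\top G\Psi)\le k,\qquad |N^{-1/2}\Psi^\top Y''|_2^2\le k,\qquad |N^{-1/2}\Psi^\top E|_2^2\le k .$$
Define
$$L=N^{-1/2}\Psi^\top\begin{bmatrix}Y&E\end{bmatrix},\qquad R=\begin{bmatrix}Y^\top Q^{-1}V\\ I_k\end{bmatrix}.$$
The three bounds above give $|L|_2^2\le(2\sqrt k)^2+k=5k$. Since $YY^\top=Q$, we also have
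$$LR=N^{-1/2}\Psi^\top B,\qquad R^\top R=I_k+V^\top Q^{-1}V\succeq I_k .$$

Write $R=O(R^\top R)^{1/2}$, where $O$ has $k$ orthonormal columns. The left side of (10) equals $\det(I_k+R^\top L^\top LR)$, which is at most
$$\det\left(R^\top R+R^\top L^\top LR\right)=\det(R^\top R)\,\det\left(I_k+O^\top L^\top LO\right)\le6^k\det(R^\top R).$$
The last step is the AM–GM inequality, applied to a $k\times k$ positive definite matrix of trace at most $6k$. Finally,
$$\det(R^\top R)=\frac{\det(Q+VV^\top)}{\det Q}=2^k\,\frac{\det Q_s}{\det Q_{s-1}} .$$
Hence $\det Q_s/\det Q_{s-1}\ge(50/12)^k\ge4^k$, which is (8). ∎

## D Proof of Theorem 5

Run $i$ uses $\epsilon_i=2^i\epsilon_0$. Let $i^*$ be the first index with $\epsilon_{i^*}\ge\mathrm{OPT}$. Then $\epsilon_{i^*}\le2\,\mathrm{OPT}$. Also $i^*\le\lceil\log_2\Delta\rceil$, because $\mathrm{OPT}\le\|A\|_{\star,p}$.

Condition on the history up to the start of run $i^*$, if that run is reached. The remaining columns satisfy the hypotheses of Theorem 4. By Markov's inequality, the run keeps $30m_0$ or more columns with probability at most $0.1$. Outside this event there are at most $i^*+1$ runs, which gives the bound on the number of columns.

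Let $p<\infty$. Every run keeps at most $31m_0$ columns, so the expected sum of $\tau_t^p$ over its rounds is at most $31m_0$. As in (6), run $i$ contributes at most $31(7\lambda\epsilon_i)^p$ to the expected $p$th power of the error. Runs $0,\dots,i^*$ together contribute at most $62(14\lambda\,\mathrm{OPT})^p$. By Markov's inequality, their contribution exceeds ten times this value with probability at most $0.1$. A union bound finishes this case.

For $p=\infty$, run $i^*$ never triggers a restart, and every column has error at most $7\lambda\epsilon_{i^*}\le14\lambda\,\mathrm{OPT}$. ∎

## E Proof of Lemma 7

Rows and columns play symmetric roles, so consider an update of row $i$. It preserves $\sum_j\mu_j=1$. It also preserves $\mu_j\ge1/(2d)$ for all $j$, because
$$\frac{1/(2d)+\mu_i/d}{1+2\mu_i}=\frac1{2d}.$$

We use the potential $\Phi(M)=\sum_l\ln(1+\sigma_l(M))$ at $M=W(B)$. By (7), it always lies between $0$ and $n\ln(1+|B|_p)$. It suffices to show that each update increases it by at least $a/(4n)$. We carry out the update in three steps.

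**Doubling $\mu_i$.** Let $x^\top$ be row $i$ of $M$. For $0\le h\le a\ln2$, let $M_h$ be $M$ with this row multiplied by $e^h$, and put $G_h=M_h^\top M_h$. All the $M_h$ have the same row space, on which $G_h$ is positive definite. We work on that space. There $\Phi(M_h)=\operatorname{tr}\ln(I+G_h^{1/2})$ and $\frac{d}{dh}G_h=2e^{2h}xx^\top$, so
$$\frac{d}{dh}\Phi(M_h)=e^{2h}\,x^\top\big(G_h+G_h^{1/2}\big)^{-1}x .$$
We have $G_h\preceq e^{2h}G_0$. Since the square root is operator monotone, $G_h+G_h^{1/2}\preceq e^{2h}(G_0+G_0^{1/2})$. The derivative is therefore at least $x^\top(G_0+G_0^{1/2})^{-1}x=\ell_i>5K\mu_i$, and this step gains at least $5aK\mu_i\ln2$.

Call the resulting matrix $M'$. Each singular value has grown by a factor of at most $2^a\le\sqrt2$, so $\kappa(M')\le\sqrt2K$.

**Dividing all row weights by $1+2\mu_i$.** The derivative of $h\mapsto\Phi(e^{-h}M')$ is $-\kappa(e^{-h}M')\ge-\kappa(M')$ for $h\ge0$. So this step loses at most $a\ln(1+2\mu_i)\,\kappa(M')\le2\sqrt2\,aK\mu_i$.

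**Adding the uniform term.** Increasing row weights cannot decrease any singular value, so this step loses nothing.

Since $K\ge1$ and $\mu_i\ge1/(2n)$, the net gain is at least
$$(5\ln2-2\sqrt2)\,aK\mu_i\ge\frac{aK\mu_i}{2}\ge\frac{a}{4n}.\qquad∎$$
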